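\documentclass[11pt]{article}

\usepackage[vmargin=30mm,hmargin=33mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\title{Matrix Multiplication in the Congested Clique\\ without a Routing Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the matrix multiplication theorem of Censor-Hillel et al.\ [PODC 2015]. When elements fit in $O(\log n)$ bits, a \emph{congested clique} of $n$ nodes can multiply two $n \times n$ matrices in $O(n^{1/3})$ rounds over a semiring, and in $O(n^{1-2/\omega+\varepsilon})$ rounds over a ring; here $\omega$ is the matrix multiplication exponent over the scalars of the ring, and $\varepsilon>0$ is any constant. The proof
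\begin{itemize}
    \item[--] uses no routing theorem: entry $(u,v)$ travels through node $(du+v) \bmod n$,
    \item[--] partitions the matrices only once, into $d \times d$ tiles, and
    \item[--] gives both bounds for every $n$, without divisibility assumptions.
\end{itemize}
If each node is in charge of at most $r$ tiles, the algorithm takes $6r+3$ rounds.
\end{abstract}

\section{Introduction}

Matrix multiplication is the main algebraic tool of the \emph{congested clique} model, in which $n$ nodes work in synchronous rounds, each node may send a separate $O(\log n)$-bit message to each other node in every round, and local computation is free. Censor-Hillel, Kaski, Korhonen, Lenzen, Paz and Suomela~\cite{ckklps} showed how to multiply matrices quickly in this model, and derived from this their algorithms for cycle counting, girth and shortest paths.

Their proof bounds the number of messages at each \emph{node}, and then calls on a general routing theorem to deliver them. The point of this paper is that, once the matrices are cut into small tiles, the load on each \emph{link} can be read off directly. The distributed part of the proof then rests on two facts: a double sum can be taken in either order, and $n$ consecutive integers are distinct modulo $n$. Table~\ref{tab:comparison} compares the ingredients.

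\begin{table}[b]
\centering
\begin{tabular*}{\linewidth}{@{}l@{\extracolsep{\fill}}ll@{}}
\toprule
Ingredient & This work & Prior work \cite{ckklps,legall} \\
\midrule
delivery of messages & explicit & routing theorem \\
partition of the matrices & one level & two nested levels \\
names of a node & its number & several tuples \\
integrality assumptions & none & e.g.\ $\sqrt{n}$ and $\sqrt{n}/d$ are integers \\
\bottomrule
\end{tabular*}
\caption{What is needed to run a $d \times d$ bilinear algorithm on the clique.}\label{tab:comparison}
\end{table}

\subsection{Matrix Multiplication on a Congested Clique}

Write $[m] = \{0,1,\dotsc,m-1\}$, and let the set of nodes be $[n]$, where $n \ge 2$. Node $u$ is given row $u$ of two $n \times n$ matrices $S$ and $T$, and has to output row $u$ of $P = ST$. An algorithm is \emph{oblivious} if the input affects only the contents of its messages.

For a non-zero commutative ring $K$ of scalars, let $\omega_K \ge 2$ be the infimum of all $\sigma$ for which two $d \times d$ matrices of indeterminates can be multiplied with $O(d^\sigma)$ additions, subtractions and multiplications, using constants from $K$. When $K$ is a field, this is the usual exponent~\cite[Chapter~15]{bcs}.

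\begin{theorem}[\cite{ckklps}]\label{thm:mm}
Let $R$ be a semiring whose elements are encoded in $O(\log n)$ bits. A congested clique of $n$ nodes can multiply two $n \times n$ matrices over $R$, deterministically and obliviously, in $O(n^{1/3})$ rounds. If $R$ is a ring, then $O(n^{1-2/\omega+\varepsilon})$ rounds suffice for every constant $\varepsilon > 0$, where $\omega = \omega_K$ for any fixed $K$ over which $R$ is an algebra.
\end{theorem}

Every ring is an algebra over $\Z$, so no ring is excluded; moreover, $R$ may depend on $n$ and need not be commutative. The proof counts elements of $R$ per link, so, as in~\cite{ckklps}, if the elements sent need $b$ bits each, the bounds are multiplied by $\lceil b/\log n \rceil$. Corollary~\ref{cor:rational} adds that one may take $\omega = \omega_\Q$ for integer matrices and for every ring with $n^{O(1)}$ elements.

\subsection{Additional Related Work}

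The algorithms of~\cite{ckklps} adapt the parallel 3D algorithm~\cite{agarwal} and the parallelisation of bilinear algorithms due to McColl and Tiskin~\cite{mccoll-tiskin}. Messages are delivered by the routing theorem of Lenzen~\cite{lenzen}, or by that of Dolev, Lenzen and Peled~\cite{dlp}, which decomposes a bipartite multigraph into matchings. Le Gall~\cite{legall} extends this proof to rectangular and multiple products. Goldreich~\cite{goldreich} presents it more abstractly, and notes that the school-book case is an instance of the bilinear one, as it will be here. All three accounts regard an input as a $d \times d$ matrix of large blocks.

Up to a renumbering of rows and columns, our algorithm performs the same arithmetic as theirs. In particular, the idea of giving each multiplication of a bilinear algorithm to its own node comes from this line of work. What changes is the organisation of the data and the communication, and for this we borrow two ideas from other areas. The first is to apply the bilinear algorithm \emph{inside} small tiles and to sum before decoding; it is explicit, for example, in the Strassen-Tile operator of Ailon et al.~\cite{stl}. The second is \emph{skewed storage}, which was developed for parallel memories by Budnik and Kuck~\cite{budnik-kuck}; Van Voorhis and Morrin~\cite{vvm} use maps of the form $du+v$ to access both rows and subarrays without conflicts. The contribution here is the observation that these two ideas together make general routing unnecessary. We are not aware of an earlier proof of Theorem~\ref{thm:mm} that does without it.

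\section{Matrix Multiplication Algorithm}\label{sec:algorithm}

\paragraph{Bilinear matrix multiplication.}
A \emph{bilinear algorithm} with $m$ multiplications for $d \times d$ matrices over a semiring $R$ consists of linear forms $\alpha_w, \beta_w \colon R^{d \times d} \to R$ and matrices $\Lambda_w \in R^{d \times d}$, for $w \in [m]$, such that
\begin{equation}\label{eq:bilinear}
    XY = \sum_{w \in [m]} \Lambda_w \, \alpha_w(X) \, \beta_w(Y)
    \qquad \text{for all } X, Y \in R^{d \times d}.
\end{equation}

\begin{lemma}\label{lem:main}
Let $C \ge 1$ and $\sigma \ge 2$ be constants, and let $R$ be a semiring that has, for every $d$, a bilinear algorithm for $d \times d$ matrices with at most $C d^\sigma$ multiplications. Then a deterministic oblivious algorithm multiplies $n \times n$ matrices over $R$ in $O(n^{1-2/\sigma})$ rounds, each message being one element of $R$.
\end{lemma}

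Both parts of Theorem~\ref{thm:mm} follow from this lemma. Over a semiring we take $\sigma = 3$ and the school-book formula $XY = \sum_{i,\ell,j} E_{ij} X_{i\ell} Y_{\ell j}$, where $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. Over a ring we may take $\sigma = \omega + \varepsilon$, by a classical fact that we reprove as Lemma~\ref{lem:strassen}, and then $1 - 2/\sigma \le 1 - 2/\omega + \varepsilon$. The rest of this section proves Lemma~\ref{lem:main}.

\paragraph{Preliminaries.}
Let $d = \lfloor (n/C)^{1/\sigma} \rfloor$, or $d = 1$ if $n < C$. Then $d^2 \le n$, and $n$ multiplications suffice for $d \times d$ matrices. After adding zero terms, we have \eqref{eq:bilinear} with $m = n$.

Let $k = \lceil n/d \rceil$. Pad $S$, $T$ and $P$ with zeros to size $kd \times kd$, and cut them into $k^2$ \emph{tiles} of size $d \times d$. For $I, J \in [k]$, tile $(I,J)$ consists of the positions $(dI+i, dJ+j)$ with $i,j \in [d]$, and $S[I,J]$ denotes the corresponding submatrix of $S$. Deal the tiles to the nodes in turn, so that each tile has one \emph{owner} and each node owns at most $r = \lceil k^2/n \rceil$ tiles.

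\paragraph{Overview.}
We need two observations. First, applying \eqref{eq:bilinear} to each product of two tiles and exchanging the sums gives
\begin{equation}\label{eq:tiles}
    P[I,J] \;=\; \sum_{L \in [k]} S[I,L] \, T[L,J]
    \;=\; \sum_{w \in [n]} \Lambda_w
    \underbrace{\sum_{L \in [k]} \alpha_w\bigl(S[I,L]\bigr) \, \beta_w\bigl(T[L,J]\bigr)}_{z_w(I,J)} .
\end{equation}
Thus node $w$ can compute all the elements $z_w(I,J)$ from one element per tile of $S$ and one element per tile of $T$.

Second, for $u, v \in [n]$, call node $(du+v) \bmod n$ the \emph{relay} of position $(u,v)$; see Figure~\ref{fig:relays}. Then
\begin{equation}\label{eq:relays}
    \text{no two positions in the same row, or in the same tile, share a relay.}
\end{equation}
Indeed, along a row, $du+v$ runs through $n$ consecutive integers. In tile $(I,J)$ it equals $(d^2 I + dJ) + (di + j)$, and so runs through $d^2 \le n$ consecutive integers, each once.

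\begin{figure}[t]
\[
\begin{array}{|cc|cc|cc|cc|}
\hline
0&1&2&3&4&5&6&\cdot\\
2&3&4&5&6&0&1&\cdot\\
\hline
4&5&6&0&1&2&3&\cdot\\
6&0&1&2&3&4&5&\cdot\\
\hline
1&2&3&4&5&6&0&\cdot\\
3&4&5&6&0&1&2&\cdot\\
\hline
5&6&0&1&2&3&4&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
\hline
\end{array}
\]
\caption{Tiles and relays for $n = 7$ and $d = 2$. Dots mark the padding, which the owners fill in themselves.}\label{fig:relays}
\end{figure}

\paragraph{Algorithm description.}
Each step is carried out for all positions $(u,v) \in [n]^2$, or for all tiles $(I,J)$ and all nodes $w$. Every message goes over the direct link.
\begin{description}
    \item[Step 1:] Node $u$ sends $S_{uv}$ and $T_{uv}$ to the relay of $(u,v)$.
    \item[Step 2:] The relay passes them to the owner of the tile containing $(u,v)$.
    \item[Step 3:] The owner of $(I,J)$ sends $\alpha_w(S[I,J])$ and $\beta_w(T[I,J])$ to node $w$.
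    \item[Step 4:] Node $w$ sends $z_w(I,J)$ to the owner of $(I,J)$, which obtains $P[I,J]$ from \eqref{eq:tiles}.
    \item[Step 5:] The owner of the tile containing $(u,v)$ sends $P_{uv}$ to the relay of $(u,v)$.
    \item[Step 6:] The relay passes it to node $u$.
\end{description}

\paragraph{Analysis.}
Steps 1--3 handle two matrices, and Steps 4--6 handle one. In Steps 1 and 6, a link carries one element per matrix, by \eqref{eq:relays} for rows. In each of Steps 2--5, a tile puts at most one element per matrix on each link of its owner: this is immediate in Steps 3 and 4, and it is \eqref{eq:relays} for tiles in Steps 2 and 5. Since a node owns at most $r$ tiles, the number of rounds is at most
\[
    2 + 2r + 2r + r + r + 1 \;=\; 6r + 3,
    \qquad \text{where} \qquad
    r \le 4n/d^2 + 1 = O(n^{1-2/\sigma}).
\]
The pattern depends only on $n$ and $d$, so the elements on each link can be sent in a fixed order, without labels. This proves Lemma~\ref{lem:main}. \qed

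\section{Bilinear Algorithms and the Exponent}\label{sec:exponent}

\paragraph{From arithmetic operations to bilinear algorithms.}
The one centralised fact used above goes back to Strassen~\cite{strassen73}; the proof in~\cite{ckklps} quotes it from~\cite{bcs}. We include the standard argument so that nothing has to be looked up.

\begin{lemma}\label{lem:strassen}
For every $\sigma > \omega_K$, there are bilinear algorithms for $d \times d$ matrices with $O(d^\sigma)$ multiplications that have coefficients in $K$ and are valid over every $K$-algebra.
\end{lemma}

\begin{proof}
Take a computation of $XY$ with $s = O(d^\sigma)$ operations, where the entries of $X$ and $Y$ are indeterminates. For a polynomial $p$, let $p_{ab}$ be its part of degree $a$ in $X$ and degree $b$ in $Y$. Constants and indeterminates have $p_{11} = 0$, while
\[
    (p \pm q)_{11} = p_{11} \pm q_{11}, \qquad
    (pq)_{11} = p_{00} q_{11} + q_{00} p_{11} + p_{10} q_{01} + q_{10} p_{01}.
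\]
By induction, the $(1,1)$-part of every computed polynomial is a $K$-linear combination of the at most $2s$ products $p_{10} q_{01}$ and $q_{10} p_{01}$ that arise at the multiplications. Each entry of $XY$ equals its own $(1,1)$-part, which gives \eqref{eq:bilinear} with $m \le 2s$. This identity only says that each monomial $X_{ij} Y_{i'j'}$ has the same coefficient on both sides, so it holds in every $K$-algebra, commutative or not.
\end{proof}

\paragraph{Integers and the rational exponent.}
The proof of Theorem~\ref{thm:mm} is now complete. Applications to graphs multiply integer matrices, and one wants to use the exponent of the rationals for them without sending long numbers. The following supplement takes care of this.

\begin{corollary}\label{cor:rational}
Let $\omega = \omega_\Q$, and let $\varepsilon > 0$ be a constant. Integer matrices with entries of absolute value at most $M$, where $M \ge 2$, can be multiplied in $O(n^{1-2/\omega+\varepsilon} \lceil \log M / \log n \rceil)$ rounds. Matrices over any ring with $n^{O(1)}$ elements can be multiplied in $O(n^{1-2/\omega+\varepsilon})$ rounds.
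\end{corollary}

\begin{proof}
Let $\sigma = \omega + \varepsilon$. Lemma~\ref{lem:strassen}, applied with exponent $\omega + \varepsilon/2$, gives a constant $d_0 \ge 2$ and a rational bilinear algorithm for $d_0 \times d_0$ matrices with at most $d_0^\sigma$ multiplications. Let $D \ge 1$ be a common denominator of its coefficients. The algorithm is valid over every ring in which $D$ is invertible, so over such a ring, recursion and padding give at most $(d_0 d)^\sigma$ multiplications for every size $d$. Apply Lemma~\ref{lem:main} to the integers modulo $2nM^2D + 1$. Residues have $O(\log n + \log M)$ bits, and they determine the entries of $ST$, which have absolute value at most $nM^2$.

Now let $R$ be a ring with $n^{O(1)}$ elements. Its additive group has generators $g_1, \dotsc, g_t$ with $t \le \log_2 |R|$, since each new generator at least doubles the subgroup generated so far. The nodes locally write $S = \sum_a S_a g_a$ and $T = \sum_c T_c g_c$, where $S_a$ and $T_c$ are integer matrices with entries between $0$ and $|R|$. Then $ST = \sum_{a,c} (S_a T_c) \, g_a g_c$, so $O(\log^2 n)$ applications of the first claim, with $\varepsilon/2$ in place of $\varepsilon$, suffice.
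\end{proof}

\section{Conclusions}

The proof gives the exponent $1 - 2/\omega$ a direct meaning. With one multiplication per node, the clique can afford tiles of side about $n^{1/\omega}$. There are about $n^{2-2/\omega}$ such tiles, each costs its owner a constant number of rounds, and $n$ owners work at the same time. The fixed relays rely on rows and tiles having a shape that is known in advance; we make no claim about algorithms for sparse matrices, whose communication depends on the input.

\end{document}
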